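\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}

\title{Sample complexity of learning fermionic Gaussian states\\ with a bounded number of adaptive rounds}
\author{Claude}
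\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed fermionic Gaussian states on $m$ modes can be learned to trace distance $\eps$ from $\Theta(m^3/\eps^2)$ single copies, by a protocol (arXiv:2611.13428) that updates its measurements about $\log_2\log_2m$ times. We ask whether these rounds of adaptivity can be avoided, and determine what each of them is worth. With $R$ rounds the single-copy sample complexity is
\[
\Theta\big(m^3/\eps^2+m^2(m/\eps)^{2^R/(2^R-1)}\big)
\]
for all $m$, all $R$ and $\eps\le1/3600$, with absolute constants. Nonadaptive protocols therefore need $\Theta(m^4/\eps^2)$ copies. At fixed accuracy every further round lowers the exponent of $m$, and $\log_2\log_2m+O(1)$ rounds are necessary and sufficient for the optimal rate. The upper bound uses Gaussian measurements only. The lower bound allows arbitrary POVMs, and loses at most a factor $O(k^3)$ when $k$ copies may be measured jointly. We also find the $R$-round rate in fidelity. The main tool is a Hardy-type inequality, derived from Pauli exclusion, that bounds the Fisher information of any new measurement by the Fisher information of the current posterior.
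\end{abstract}

\section{Introduction}\label{sec:intro}

How often must an experiment that learns a fermionic Gaussian state stop, look at its data and choose new measurements? Call a batch of measurements that are all fixed before any of them is made a \emph{round}. Copies and rounds are different costs. A copy is one more shot of a programmed circuit, while a round requires processing the data and reprogramming the device.

When rounds are free, the number of copies is known. For all Gaussian states on $m$ modes and trace distance $\eps$, it is $\Theta(m^2/\eps^2)$ with a collective measurement \cite{CFG26} and $\Theta(m^3/\eps^2)$ with single-copy measurements. Both halves of the second rate are due to Rubin \cite{Rub26a,Rub26c}. His protocol uses $\lceil\log_2\log_2m\rceil+2$ rounds, all but one of them spent on finding a good basis of modes, and he notes that his analysis would charge order $m^4$ copies for finding that basis at once \cite[Rem.~4.6]{Rub26c}. The earlier one-round protocol of \cite{BMEL25} uses $O(m^4\log m/\eps^2)$ copies. To our knowledge it has not been asked whether the rounds are needed, and no lower bound above $m^3/\eps^2$ was known even for one round.

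The closest analogies suggest that they are not needed. Unstructured $d$-dimensional states are learned in trace distance at the optimal single-copy rate in one round \cite{GKKT20,CHLLS22}. Bosonic Gaussian states of bounded covariance are learned from $O(m^3/\eps^2)$ copies by heterodyne detection, again in one round \cite{PZCP26}. We show that fermions behave differently. With
\[
\gamma_R:=\frac{2^R}{2^R-1},
\]
the $R$-round single-copy rate is $m^3/\eps^2+m^2(m/\eps)^{\gamma_R}$ (Theorem~\ref{thm:main}). At fixed accuracy, one, two, three and four rounds cost $m^4$, $m^{10/3}$, $m^{22/7}$ and $m^{46/15}$ copies, and the number of rounds in \cite{Rub26c} is optimal up to an additive constant (Corollary~\ref{cor:rounds}). Table~\ref{tab:main} lists the rates.

The exponent has a simple heuristic explanation. Suppose a constant fraction of the modes have occupation $\mu$ and have not yet been located. Their particles enter every detector and mask the colder modes. Against this background, a round of $N$ copies locates modes only down to occupation $(m^2\mu/N)^{1/2}$, which becomes the background of the next round. The learner starts at $\mu\approx1$ and has to reach $\mu\approx\eps/m$, because $m$ modes at that occupation hold a particle with probability about $\eps$. After $R$ steps this requires $(m^2/N)^{1-2^{-R}}\lesssim\eps/m$.

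The difficulty is to show that no measurement on the $2^m$-dimensional Fock space, Gaussian or not, sees through the background. The lower bounds of \cite{Rub26a,Rub26b} hold for any number of rounds, so they cannot give this. Our argument follows the Fisher information of the posterior from round to round. That scheme is due to Chen, Gong, Ye and Zhang \cite{CGYZ26}, who obtained a trade-off between rounds and energy, with the same exponent $\gamma_R$, for the squeezing angle of one bosonic mode under Gaussian measurements. The exponent also occurs in batched bandits \cite{PRCS16}. The recursion of \cite{CGYZ26} goes through the maximum of a posterior density in one variable. Our posterior has order $m^2$ variables, and its maximum can be exponentially larger than that of the prior. We replace this step by an inequality proved by integration by parts in a square root of the fugacity matrix (Lemma~\ref{lem:hardy}).

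Hiding a signal in a random basis is also used, against nonadaptive Gaussian measurements on bosons, in \cite{PZCP26}. Other tasks in which adaptivity provably helps include tomography in fidelity \cite{CHLLS22}, shadow tomography \cite{CGZ24} and stabiliser learning \cite{BEGMS26}; see also \cite{GQZGW26}.

The matching protocol is the relative-error bootstrapping of \cite[Sec.~4]{Rub26c}, stopped early. Its last round then takes place in a basis too coarse for the error analysis of that paper. We replace that analysis by a continuity bound with no smallness hypothesis (Lemma~\ref{lem:cont}). As a by-product we get a short proof of the $O(m^3/\eps^2)$ bound, with constant $2\cdot10^6$ in place of one above $10^{21}$.

\begin{table}[t]
\centering\small
\caption{Copies needed to learn every $m$-mode fermionic Gaussian state to accuracy $\eps$. Entries without a citation are proved here. Accuracy ranges are stated in Section~\ref{sec:main}.}
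\label{tab:main}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
rounds & trace distance, & purified distance, & trace distance,\\
 & single copies (Thm.~\ref{thm:main}) & single copies (Thm.~\ref{thm:fid}) & blocks of $k$ (Thm.~\ref{thm:blocks})\\
\midrule
$1$ & $\Theta(m^4/\eps^2)$ & $\Theta(m^4/\eps^4)$ & $\Omega(m^4/(k^3\eps^2))$\\
$2$ & $\Theta(m^3/\eps^2+m^{10/3}/\eps^{4/3})$ & $\Theta(m^{10/3}/\eps^{8/3})$ & $\Omega(m^{10/3}/(k^{5/3}\eps^{4/3}))$\\
$R$ & $\Theta(m^3/\eps^2+m^2(m/\eps)^{\gamma_R})$ & $\Theta(m^2(m/\eps^2)^{\gamma_R})$ & $\Omega(km^2(m/(k^2\eps))^{\gamma_R})$\\
any & $\Theta(m^3/\eps^2)$ \cite{Rub26a,Rub26c} & $\Theta(m^3/\eps^2)$; lower: \cite{Rub26a} & $\Omega(m^3/(\eps^2\min\{\sqrt k,m\}))$ \cite{Rub26b}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:bg} sets the notation and states the imported results. Sections~\ref{sec:sweep} and~\ref{sec:hardy} give the tools for the upper and the lower bound, and Section~\ref{sec:main} states the theorems. Sections~\ref{sec:disc} and~\ref{sec:open} contain a discussion and open questions. Appendices~\ref{app:sweep}--\ref{app:main} prove the statements of Sections~\ref{sec:sweep}--\ref{sec:main}.

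\section{Background}\label{sec:bg}

We write $\Tr$ for traces on Fock space and tensor powers, and $\tr$ for traces of coefficient matrices. The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The purified distance $P(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$ is the square root of the infidelity. Both are metrics that contract under channels, and $T\le P$.

\subsection{Fermionic Gaussian states}

\paragraph{The Nambu picture.} We follow \cite[Secs.~2.1 and~4.2]{Rub26c}. Let $\alpha=(a_1,\dots,a_m,a_1^\dagger,\dots,a_m^\dagger)$, and define the index $i^*$ by $\alpha_{i^*}=\alpha_i^\dagger$. Let $\vartheta$ be the antiunitary involution $(\vartheta w)_i=\overline{w_{i^*}}$ of $\C^{2m}$. A Hermitian matrix $A$ is \emph{Nambu-symmetric} if $\vartheta A\vartheta=I-A$. The Nambu matrix $\cN_{ij}=\langle\alpha_i^\dagger\alpha_j\rangle$ of a state is Nambu-symmetric and satisfies $0\preceq\cN\preceq I$. Each such matrix belongs to exactly one Gaussian state $\rho(\cN)$, whose higher moments are given by Wick's theorem.

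A \emph{frame} is an orthonormal basis $f_1,\dots,f_m,\vartheta f_1,\dots,\vartheta f_m$. It defines modes $f_a\cdot\alpha$, whose Nambu matrix is $\cN$ written in that basis. Every Nambu-symmetric matrix is diagonal in some frame, its \emph{eigenframe}, which we choose by a fixed measurable rule. In the eigenframe of $\cN$ the state $\rho(\cN)$ is a product over the modes.

\paragraph{Number-conserving states.} For $X\succeq0$ on $\C^m$ put $\Lambda(X)=\bigoplus_n\Lambda^n(X)$. The Gaussian state with \emph{fugacity matrix} $X$ is
\[
\rho_X:=\Lambda(X)/\det(I+X).
\]

\subsection{Protocols and imported results}

An \emph{$R$-round $k$-copy protocol} works as follows. At the start of each round it chooses, as a function of a random seed and of the outcomes of earlier rounds, a list of blocks of at most $k$ fresh copies and an arbitrary POVM for each block. The number of copies in a round may thus depend on the past, but the total is always at most $N$. The output is an arbitrary density matrix $\hat\rho$. The protocol \emph{learns} to accuracy $\eps$ if, for every Gaussian input, $\hat\rho$ is within $\eps$ of it with probability at least $2/3$. The case $k=1$ is called single-copy and the case $R=1$ nonadaptive.

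Besides Bernstein's inequality, nets and the expected norm of a Gaussian matrix \cite{Ver18}, we use four known results.
\begin{enumerate}
\item[(I1)] (\cite[Thm.~3.4]{Rub26b}; for $k=1$, \cite[Thm.~1.1]{Rub26a}.) For $m,k\ge1$ and $\eps\le1/3600$, a $k$-copy protocol with any number of rounds that learns to trace distance $\eps$ has $N>m^3/(8\,553\,600\,k\eps^2)$.
\item[(I2)] (\cite[Lemma~F.2]{Rub26c}.) Let $\Omega\succ0$ have eigenvalues $\omega_i$, and let $E$ be Hermitian with entries $E_{ij}$ in an eigenbasis of $\Omega$. Then, with $(\cdot)_+$ the positive part,
\[
\min_{U\text{ unitary}}\big\|\Omega^{1/2}-U(\Omega+E)_+^{1/2}\big\|_F^2\le2\sum_{i,j}\frac{|E_{ij}|^2}{\omega_i+\omega_j}.
\]
\item[(I3)] (\cite{AY81}.) For square matrices, $\big\||A|-|B|\big\|_F\le\sqrt2\,\|A-B\|_F$, where $|A|=(A^\dagger A)^{1/2}$.
\item[(I4)] (Hardy's inequality.) If $\psi$ is real, Lipschitz and compactly supported on $\C^D$, $D\ge2$, then $\int\psi^2|y|^{-2}\,dy\le(D-1)^{-2}\int|\nabla\psi|^2\,dy$.
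\end{enumerate}

\section{The sweep measurement and a weighted continuity bound}\label{sec:sweep}

\subsection{Sweeps}

We use a deterministic version of the pair-rotation measurement of \cite{Rub26c}. Fix a frame. For $s\in\mathbb Z_m$, match the modes $a\ne b$ with $a+b\equiv s$. Consider the index pairs $(i,j)\in\{1,\dots,2m\}^2$ whose modes are matched, and split them into two sets, according to whether $i$ and $j$ lie in the same half of $\{1,\dots,2m\}$. This gives $2m$ symmetric sets. Each has at most one pair in any row, and together they partition the pairs with $j\notin\{i,i^*\}$.

For each set, measure on one copy all the observables $\frac12(\alpha_i^\dagger\alpha_j+\alpha_j^\dagger\alpha_i)$, and on a second copy all the observables $\frac1{2i}(\alpha_i^\dagger\alpha_j-\alpha_j^\dagger\alpha_i)$, with $(i,j)$ in the set. The observables measured on one copy commute: those of one matched pair agree up to sign, and those of different pairs are even operators on disjoint modes. They have eigenvalues $0,\pm\frac12$, and are measured by two-mode Gaussian rotations followed by a readout of occupations. On one more copy, measure all $\alpha_i^\dagger\alpha_i$.

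These $4m+1\le5m$ copies form a \emph{sweep}. Take the outcomes as the real and imaginary parts of the entries of a matrix, and put $0$ at the positions $(i,i^*)$. The result is an unbiased, Nambu-symmetric estimate of $\cN$.

Call a frame \emph{$\mu$-good} if $\diag\cN\preceq3(\cN+\mu I)$, where $\diag$ keeps the diagonal in that frame. This is a variant of \cite[Def.~4.1]{Rub26c}. Every frame is $\mu$-good for $\mu\ge1$. For an error $E=\hat\cN-\cN$ and $\delta>0$ put
\[
\Delta_\delta^2:=\sum_{i,j}\frac{|u_i^\dagger Eu_j|^2}{\lambda_i+\lambda_j+2\delta},
\]
where the $u_i$ are orthonormal eigenvectors of $\cN$ with eigenvalues $\lambda_i$.

\begin{lemma}[One round]\label{lem:round}
Let $\hat\cN$ be the average of $\ell$ sweeps in a $\mu$-good frame.
\begin{enumerate}
\item[(i)] For $0<\mu'\le\mu$, the eigenframe of $\hat\cN$ is $\mu'$-good except with probability at most $2\exp\big(9m-\ell\mu'^2/(200\mu)\big)$.
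\item[(ii)] For $\delta>0$, $\E\Delta_\delta^2\le48m^2\max\{1,\mu/\delta\}/\ell$.
\end{enumerate}
\end{lemma}

Part (i) is the step of \cite[Lemmas~4.3 and~4.4]{Rub26c}, without their restriction $\mu'\ge1/m$.

\subsection{From the weighted error to the state}

\begin{lemma}[Weighted continuity]\label{lem:cont}
Let $\rho=\rho(\cN)$ and let $\hat\cN$ be any Nambu-symmetric matrix. Let $\tilde\cN$ be $\hat\cN$ with its eigenvalues clipped to $[0,1]$, and put $\hat\rho=\rho(\tilde\cN)$. For every $\delta>0$,
\[
T(\rho,\hat\rho)\le3e^{2m\delta}\Delta_\delta,\qquad P(\rho,\hat\rho)\le3\Delta_\delta+3\sqrt{m\delta}.
\]
\end{lemma}

The proof adds noise of strength $\delta$ to every mode of both states and compares the noisy states through their Gaussian purifications. For $\delta\approx1/m$ the noise changes a state by a constant amount. However, the noise channel then has an inverse of bounded trace norm, so it can be removed at the cost of a constant factor.

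\section{The information in one round: a Hardy inequality}\label{sec:hardy}

The state $\rho_X^{\otimes t}$ commutes with the particle number of each copy. We may therefore replace the elements of a POVM by their compressions to the sectors with given particle numbers $n_1,\dots,n_t$, and record these numbers as part of the outcome. The law of the original outcome is unchanged. We assume from now on that this has been done. An outcome with element $M\ne0$ and $n=\sum_in_i$ particles has probability
\begin{equation}\label{eq:f}
\frac{f(X)}{\det(I+X)^t},\qquad f(X):=\Tr(MX^{\otimes n}),
\end{equation}
where $M\succeq0$ is supported on $\Lambda^{n_1}\C^m\otimes\dots\otimes\Lambda^{n_t}\C^m\subset(\C^m)^{\otimes n}$. For $X\succ0$ we have $f(X)>0$, and we define the Hermitian matrix $G$ by
\[
\tr(GH)=f'(X)[H]/f(X)\qquad\text{for all }H.
\]
The functions $f$ sum to $\det(I+X)^t$, so
\begin{equation}\label{eq:meanG}
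\E[G\mid X]=t(I+X)^{-1}\preceq tI .
\end{equation}
The score of the outcome is $G-t(I+X)^{-1}$. Hence $\E[\tr G^2\mid X]$ bounds the trace of the Fisher information about $X$.

Call a probability density $\pi$ on $\C^{m\times d}$ \emph{regular} if $\sqrt\pi$ is Lipschitz with compact support. Its Fisher information is
\[
J(\pi):=\int|\nabla\sqrt\pi|^2=\E\|\xi\|_F^2,\qquad\xi_{ij}:=\frac{\partial\log\pi}{\partial\bar Z_{ij}} .
\]

\begin{lemma}[Hardy inequality for fermionic measurements]\label{lem:hardy}
Fix $X_0\succ0$. Let $Z\in\C^{m\times d}$ have a regular density $\pi$, and put $X=X_0+ZZ^\dagger$. For every POVM on $\rho_X^{\otimes t}$ that does not depend on $Z$,
\[
\E\big[\tr G^2\,\mathbf 1_{\{n+t\le d/2\}}\big]\le\frac{20t^2}{d^2}\big(J(\pi)+t^2m^3\big).
\]
\end{lemma}

The bound does not depend on how cold $X_0$ is. For one particle detected in a mode $v$ one has $\tr G^2=(v^\dagger Xv)^{-2}$, while the outcome probability is proportional to $v^\dagger Xv\ge|Z^\dagger v|^2$. In that sector the lemma is essentially (I4). Its content is that the same bound holds for every many-body POVM element with up to about $d/2$ particles. Fermi statistics enter through the inequality $G\preceq tX^{-1}$.

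For $t=1$ and $d\asymp m$, a band of occupation $\mu$ in an unknown position has $J\asymp m^3/\mu$, so a copy yields Fisher information $O(m/\mu)$. This remains true until the learner has collected information of order $m^3/\mu^2$. With $R+1$ independent bands at decreasing occupations, band $r$ limits round $r$, and the last band is still hidden at the end. The learner then fails at a task simpler than tomography: naming $m/2$ nearly empty modes.

\begin{proposition}[Finding the empty modes]\label{prop:empty}
There is an absolute $m_0$ with the following property. Let $m\ge m_0$, $k\le\sqrt m$, $2^R\le m^{1/3}$ and $e^{-m^{1/3}}\le x\le1/m$, and let $\tau>0$ satisfy
\[
L:=\frac{10^{-8}\,m}{k^2\tau}\ge8^{2^R-1}.
\]
Suppose an $R$-round $k$-copy protocol with $N$ copies outputs a projector $Q$ of rank $\lceil m/2\rceil$ on $\C^m$. Suppose that $\tr(QW)\le20\tau$ with probability at least $2/3$ on every input $\rho_{xI+W}$ with $0\preceq W\preceq\frac12I$ and $\operatorname{rank}W\le m/2$. Then $N>10^{-6}km^2L^{\gamma_R}$.
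\end{proposition}

\section{All mixed states in $R$ rounds: the main theorem}\label{sec:main}

Let $N_R(m,\eps)$ be the least number of copies with which an $R$-round single-copy protocol learns all $m$-mode fermionic Gaussian states to trace distance $\eps$.

\begin{theorem}[Rounds against copies]\label{thm:main}
There is an absolute $c>0$ such that for all $m,R\ge1$ and $0<\eps\le1/3600$,
\[
c\Big(\frac{m^3}{\eps^2}+m^2\Big(\frac m\eps\Big)^{\gamma_R}\Big)\le N_R(m,\eps)\le10^6\Big(\frac{m^3}{\eps^2}+m^2\Big(\frac m\eps\Big)^{\gamma_R}\Big).
\]
The upper bound holds for all $\eps\le1$, with sweeps as the only measurements and a Gaussian output.
\end{theorem}

\begin{corollary}[Rounds needed for the optimal rate]\label{cor:rounds}
Fix $C\ge2\cdot10^6$. For $\eps\le1/3600$, the least $R$ with $N_R(m,\eps)\le Cm^3/\eps^2$ is
\[
\log_2\frac{\log(m/\eps)}{\log(1/\eps)}+O_C(1).
\]
For fixed $\eps$ this is $\log_2\log_2m+O(1)$.
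\end{corollary}

\begin{proof}
The ratio of the second term of Theorem~\ref{thm:main} to the first is $\eps(m/\eps)^{1/(2^R-1)}$. It is at most $1$ if $2^R-1\ge\log(m/\eps)/\log(1/\eps)$. It is at most $C/c$ only if $2^R-1\ge\log(m/\eps)/\log(C/(c\eps))$, and $\log(C/(c\eps))=O_C(\log(1/\eps))$.
\end{proof}

In particular, two rounds reach the optimal rate when $\eps\le m^{-1/2}$, while one round loses a factor $m$ at every accuracy.

\begin{theorem}[Blocks of $k$ copies]\label{thm:blocks}
For $m,R,k\ge1$ and $\eps\le1/3600$, every $R$-round $k$-copy protocol that learns to trace distance $\eps$ uses
\[
N\ge c\,km^2\Big(\frac m{k^2\eps}\Big)^{\gamma_R}\ge\frac c{k^3}\,m^2\Big(\frac m\eps\Big)^{\gamma_R}
\]
copies, with $c>0$ absolute.
\end{theorem}

Together with (I1), this shows that Theorem~\ref{thm:main} holds for every fixed block size, with a lower constant depending on $k$. At fixed accuracy, blocks of $m^{o(1)}$ copies leave the exponent $3+1/(2^R-1)$ unchanged.

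\begin{theorem}[Fidelity]\label{thm:fid}
For all $m,R\ge1$ and $\eps\le1$, an $R$-round single-copy protocol learns to purified distance $\eps$ from $O(m^2(m/\eps^2)^{\gamma_R})$ copies. For $e^{-m^{1/4}}\le\eps\le1/3600$, every such protocol needs $\Omega(m^2(m/\eps^2)^{\gamma_R})$ copies. The constants are absolute.
\end{theorem}

\paragraph{Protocol.} Round $1$ performs sweeps in the laboratory frame. Each later round performs sweeps in the eigenframe of the estimate from the round before. The output is the Gaussian state of the last estimate, clipped as in Lemma~\ref{lem:cont}. The numbers of sweeps are given in Appendix~\ref{app:main}.

\section{Discussion: which states need the rounds}\label{sec:disc}

The need for rounds comes from states with several occupation scales in unknown positions. At a fixed distance from the pure boundary, matchgate shadows attain $O(m^3/\eps^2)$ in one round \cite[Thm.~7.6]{Rub26a}. For number-conserving states with all occupations $O(1/m)$, the laboratory frame is $O(1/m)$-good, and Lemmas~\ref{lem:round} and~\ref{lem:cont} give the same rate in one round. The hard families of \cite{Rub26a,Rub26b}, including the embedding of qudit tomography near the vacuum, are of these two kinds. Our hard states instead hold a number of particles proportional to $m$, for fixed $R$ and $k$.

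The proof also locates the difference from bosons. A bosonic POVM element can place all $n$ particles in one mode $v$. Then $f=(v^\dagger Xv)^n$, and $X^{1/2}GX^{1/2}$ has the eigenvalue $n$. For one copy of a fermionic state all its eigenvalues are at most $1$, and each estimate in the proof of Lemma~\ref{lem:hardy} that involves $Z$ and a higher power of $G$ relies on this.

\section{Open questions}\label{sec:open}

\begin{question}[the dependence on the block size]
We do not claim that the power of $k$ in Theorem~\ref{thm:blocks} is sharp. For $k\le m$, the Weyl-shift estimator of \cite[Thm.~6.1(iii)]{Rub26c} and Lemma~\ref{lem:cont} give $O(m^4/(k\eps^2))$ copies in one round, against our $\Omega(m^4/(k^3\eps^2))$. Is that estimator optimal among nonadaptive protocols?
\end{question}

\begin{question}[very high fidelity]
The condition $\eps\ge e^{-m^{1/4}}$ in Theorem~\ref{thm:fid} lets us fit $R+1$ large bands into $m$ modes, and neglect the rare outcomes with more particles than Lemma~\ref{lem:hardy} allows. What is the $R$-round rate in fidelity for fixed $m$ as $\eps\to0$?
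\end{question}

\appendix

\section{Proofs for Section~\ref{sec:sweep}}\label{app:sweep}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{The variance of a sweep.} Work in the measured frame. For Hermitian $K$ let $O_K=\sum_{i,j}K_{ij}\alpha_i^\dagger\alpha_j$. Put $D=\cN^T$ and $(K,K'):=\tr(K^\dagger(I-D)K'D)$, a positive semidefinite form. By Wick's theorem,
\[
\Var O_K=\sum_{i,j,p,q}K_{ij}K_{pq}\big(\langle\alpha_i^\dagger\alpha_q\rangle\langle\alpha_j\alpha_p^\dagger\rangle-\langle\alpha_i^\dagger\alpha_p^\dagger\rangle\langle\alpha_j\alpha_q\rangle\big)=(K,K)-(K,\vartheta K\vartheta),
\]
where the second term is rewritten by the substitution $(p,q)\to(q^*,p^*)$. Since $\vartheta D\vartheta=I-D$, the matrices $K$ and $\vartheta K\vartheta$ have the same length in this form. By Cauchy--Schwarz, $\Var O_K\le2(K,K)\le2\tr(K^2D)$. If $K$ has at most one nonzero entry in each row, then $K^2$ is diagonal and
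\[
\Var O_K\le2\sum_{i,j}|K_{ij}|^2\cN_{jj}.
\]

The estimate of one sweep is a sum of independent Hermitian matrices $Y$, one for each copy. For $w\in\C^{2m}$, the variable $w^\dagger Yw$ is the outcome of measuring $O_K$. Here $K_{ij}$ equals $\mathrm{Re}(\bar w_iw_j)$, respectively $i\,\mathrm{Im}(\bar w_iw_j)$, on the set measured on that copy and vanishes elsewhere; for the last copy $K=\diag(|w_i|^2)$. Summing over the copies bounds the variance for one sweep by $2\|w\|^2\,w^\dagger(\diag\cN)w$. In a $\mu$-good frame, $E=\hat\cN-\cN$ therefore satisfies
\begin{equation}\label{eq:var}
\E(w^\dagger Ew)^2\le\frac6\ell\,\|w\|^2\,w^\dagger(\cN+\mu I)w .
\end{equation}
Moreover $\|Y-\E Y\|_\op\le1$ for every copy.

\emph{(i)} Put $\Omega=\cN+\mu'I$ and $w=\Omega^{-1/2}u$ with $\|u\|=1$. Then $\|w\|^2\le1/\mu'$ and $w^\dagger(\cN+\mu I)w\le\mu/\mu'$. So $w^\dagger Ew$ is a sum of independent centred terms of size at most $1/(\ell\mu')$, with total variance at most $6\mu/(\ell\mu'^2)$. Bernstein's inequality gives
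\[
\Prob\big(|w^\dagger Ew|>\tfrac14\big)\le2\exp\big(-\ell\mu'^2/(200\mu)\big).
\]
Take a union bound over a $\frac14$-net of the unit sphere with at most $9^{4m}\le e^{9m}$ points. With the stated probability $\|\Omega^{-1/2}E\Omega^{-1/2}\|_\op\le\frac12$, that is, $\frac12\Omega\preceq\hat\cN+\mu'I\preceq\frac32\Omega$. The map $\diag$ of the eigenframe of $\hat\cN$ preserves order and fixes $\hat\cN+\mu'I$. Hence $\diag\cN\preceq\diag\Omega\preceq2(\hat\cN+\mu'I)\preceq3\Omega$.

\emph{(ii)} For $i\ne j$, polarisation gives $u_i^\dagger Eu_j=\frac14\sum_{\omega^4=1}\bar\omega\,(u_i+\omega u_j)^\dagger E(u_i+\omega u_j)$. By \eqref{eq:var},
\[
\E|u_i^\dagger Eu_j|^2\le12(\lambda_i+\lambda_j+2\mu)/\ell .
\]
For $i=j$ the same bound follows from \eqref{eq:var} directly. Sum over the $4m^2$ pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Clipping commutes with $\lambda\mapsto1-\lambda$, so $\tilde\cN$ is the Nambu matrix of a state. So are
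\[
A:=\frac{\cN+\delta I}{1+2\delta},\qquad\tilde A:=\frac{\tilde\cN+\delta I}{1+2\delta}.
\]

\emph{Step 1 (square roots).} By (I2) and (I3), $\|(\cN+\delta I)^{1/2}-(\hat\cN+\delta I)_+^{1/2}\|_F\le2\Delta_\delta$. Clipping eigenvalues to $[\sqrt\delta,\sqrt{1+\delta}]$ is the Frobenius projection onto a convex set, so it is non-expansive. It fixes the first matrix and sends the second to $(\tilde\cN+\delta I)^{1/2}$. Hence $\|A^{1/2}-\tilde A^{1/2}\|_F\le2\Delta_\delta$.

\emph{Step 2 (purification).} We use the standard doubling of \cite{PS70,Ara70}. Let
\[
V=\begin{pmatrix}A^{1/2}\\ i(I-A)^{1/2}\end{pmatrix},\qquad\Pi=VV^\dagger,
\]
and define $\tilde V$ and $\tilde\Pi$ from $\tilde A$. The projector $\Pi$ is Nambu-symmetric for $\vartheta\oplus\vartheta$ and has upper left block $A$. It is thus the Nambu matrix of a pure Gaussian state $\phi$ on $2m$ modes that purifies $\rho(A)$.

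The state $\phi$ is the vacuum of the modes given by an orthonormal basis of $\ker\Pi$. The total number operator of these modes dominates $I-|\phi\rangle\langle\phi|$, and its mean in $\tilde\phi$ is $\tr((I-\Pi)\tilde\Pi)$. So
\[
P(\rho(A),\rho(\tilde A))^2\le1-|\langle\phi|\tilde\phi\rangle|^2\le\|(I-\Pi)(\tilde V-V)\|_F^2\le2\|A^{1/2}-\tilde A^{1/2}\|_F^2 ,
\]
where the last step uses $(I-A)^{1/2}=\vartheta A^{1/2}\vartheta$ and its analogue for $\tilde A$. By Step 1, $P(\rho(A),\rho(\tilde A))\le3\Delta_\delta$.

\emph{Step 3 (trace distance).} Let $c_1,\dots,c_{2m}$ be the Majorana operators, put $\theta=\sqrt{1+2\delta}$, and define
\[
\Psi_a(Y):=\tfrac{1+\theta}2\,Y+\tfrac{1-\theta}2\,c_aYc_a .
\]
This map increases trace norms by a factor at most $\theta$. It multiplies an even Majorana monomial by $\theta$ if the monomial contains $c_a$, and fixes it otherwise. So $\Psi=\Psi_1\cdots\Psi_{2m}$ multiplies the monomials of degree $2j$ by $(1+2\delta)^j$.

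Since $\cN-\frac12I=(1+2\delta)(A-\frac12I)$, Wick's theorem gives $\Psi(\rho(A))=\rho$. Likewise $\Psi(\rho(\tilde A))=\hat\rho$. Therefore
\[
T(\rho,\hat\rho)\le(1+2\delta)^m\,T(\rho(A),\rho(\tilde A))\le3e^{2m\delta}\Delta_\delta .
\]

\emph{Step 4 (purified distance).} The states $\rho$ and $\rho(A)$ are products in the same frame, and comparing them mode by mode gives $\rho(A)\succeq(1+2\delta)^{-m}\rho$. Hence $P(\rho,\rho(A))^2\le1-(1+2\delta)^{-m}\le2m\delta$. The same holds for $\hat\rho$ and $\rho(\tilde A)$, and the triangle inequality finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:hardy}}\label{app:hardy}

For a POVM with a continuum of outcomes, $M$ denotes its density with respect to its trace, and sums over outcomes are integrals. The ratios $G$ and $B_\pm$ below are bounded uniformly in $M$ on compact sets of positive definite $X$, so these integrals may be exchanged with integrals over $Z$.

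\subsection{Consequences of Pauli exclusion}

Fix an outcome, with $f$ as in \eqref{eq:f}. If $H$ has rank one, then $\Lambda^{n_i}(X+sH)$ is affine in $s$. Hence
\begin{equation}\label{eq:degree}
s\mapsto f(X+sH)\ \text{ has degree at most $t$, for every $X$ and every $H$ of rank one.}
\end{equation}
Averaging $M$ over conjugation by the permutations of the $n$ tensor factors does not change $f$, so we may assume that $M$ commutes with them. Let $\mathsf F$ be the swap of the first two factors. For $X\succ0$ define the bilinear forms
\[
B_\pm(H,K):=\frac{n(n-1)}{f(X)}\Tr\Big(M\,\frac{I\pm\mathsf F}2\,\big(H\otimes K\otimes X^{\otimes(n-2)}\big)\Big),
\]
which are zero if $n\le1$. They are nonnegative when $H,K\succeq0$. Put $B=B_++B_-$ and $\tilde B=B_+-B_-$. Then $B(H,K)=f''(X)[H,K]/f(X)$, and
\begin{equation}\label{eq:swap}
B(H,X)=(n-1)\tr(GH),\qquad B(u_1v_1^\dagger,u_2v_2^\dagger)=\tilde B(u_1v_2^\dagger,u_2v_1^\dagger).
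\end{equation}
The second identity holds because $(u_1v_2^\dagger\otimes u_2v_1^\dagger)\mathsf F=u_1v_1^\dagger\otimes u_2v_2^\dagger$. Define $G_\pm\succeq0$ by $\tr(G_\pm K)=B_\pm(I,K)$.

\begin{lemma}\label{lem:pauli}
We have $0\preceq G\preceq tX^{-1}$ and $G_++G_-\preceq t(\tr G)X^{-1}$. Consequently, if $ZZ^\dagger\preceq X$, then
\[
\|GZ\|_F^2\le t\tr G,\qquad\|G^{3/2}Z\|_F^2\le t\tr G^2,\qquad\|G_\pm Z\|_F^2\le t\tr G\,\tr G_\pm .
\]
\end{lemma}

\begin{proof}
Positivity of $G$ follows from $M\succeq0$. For a unit vector $v$ let $H=X^{1/2}vv^\dagger X^{1/2}$, so that $0\preceq H\preceq X$. Consider the polynomials
\[
g(s)=f(X-H+sH)\qquad\text{and}\qquad g(s)=f'(X-H+sH)[I].
\]
Both have degree at most $t$, by \eqref{eq:degree}. Their coefficients are nonnegative, being sums of traces of $M$ against tensor products of positive semidefinite matrices. So $g'(1)\le t\,g(1)$ for both. This reads $\tr(GH)\le t$ and $B(I,H)\le t\tr G$, which are the two upper bounds.

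If $0\preceq A\preceq bX^{-1}$ and $ZZ^\dagger\preceq X$, then $\|A^{1/2}Z\|_\op^2\le\|A^{1/2}XA^{1/2}\|_\op\le b$. Apply this to $A=G$ and $A=G_\pm$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hardy}}

Put $W=ZZ^\dagger$, and let $z_1,\dots,z_d$ be the columns of $Z$. Write $\partial_{ij}$ for the Wirtinger derivative $\partial/\partial Z_{ij}$, so that $\partial_{ij}X=e_iz_j^\dagger$.

\emph{Step 1 (a divergence).} Fix an outcome. We claim that
\begin{equation}\label{eq:div}
\frac1f\sum_{i,j}\partial_{ij}\big(f\,e_i^\dagger G^2z_j\big)=d\tr G^2+\tilde B(I,GW)+\tilde B(G,W)-\tr(G^3W).
\end{equation}
Both $f$ and $G$ are rational functions of the entries of $X$. By the chain rule,
\[
\partial_{ij}f=f\,z_j^\dagger Ge_i,\qquad\tr\big((\partial_{ij}G)K\big)=B(e_iz_j^\dagger,K)-(z_j^\dagger Ge_i)\tr(GK)\quad\text{for all }K.
\]
The derivative on the left of \eqref{eq:div} can fall on four factors.
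\begin{itemize}
\item On $z_j$ it gives $d\tr G^2$.
\item On $f$ it gives $\sum_{i,j}(z_j^\dagger Ge_i)(e_i^\dagger G^2z_j)=\tr(G^3W)$.
\item On the left factor $G$, take $K=Gz_je_i^\dagger$. By \eqref{eq:swap} the sum is $\tilde B(I,GW)-\tr(G^3W)$.
\item On the right factor $G$, take $K=z_je_i^\dagger G$. By \eqref{eq:swap} the sum is $\tilde B(G,W)-\tr(G^3W)$.
\end{itemize}
These add up to \eqref{eq:div}.

\emph{Step 2 (pointwise bounds).} Since $0\preceq W\preceq X$, positivity of $B_\pm$ and \eqref{eq:swap} give
\[
\tilde B(G,W)\ge-B(G,W)\ge-B(G,X)\ge-n\tr G^2 .
\]
By Lemma~\ref{lem:pauli}, $\tr(G^3W)\le t\tr G^2$. By the same lemma and $(\tr G)^2\le m\tr G^2$,
\[
|\tilde B(I,GW)|\le\sum_\pm\|G_\pm Z\|_F\|GZ\|_F\le t\tr G\,\sqrt{2B(I,I)}\le t\sqrt{2m\,B(I,I)\tr G^2}.
\]
So the real part of \eqref{eq:div} is at least
\begin{equation}\label{eq:lowdiv}
(d-n-t)\tr G^2-t\sqrt{2m\,B(I,I)\tr G^2}.
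\end{equation}

\emph{Step 3 (integration by parts).} Let $w(Z)=\pi(Z)\det(I+X)^{-t}$, so that $wf$ is the joint density of $Z$ and the outcome. The function $w$ is Lipschitz with compact support, and $\partial_{ij}w=w\,\bar\zeta_{ij}$ almost everywhere, where
\[
\zeta:=\xi-t(I+X)^{-1}Z .
\]
The integral of \eqref{eq:div} against $wf$ therefore equals $-\int wf\tr(\zeta^\dagger G^2Z)$. By Lemma~\ref{lem:pauli},
\begin{equation}\label{eq:updiv}
|\tr(\zeta^\dagger G^2Z)|\le\|G^{1/2}\zeta\|_F\|G^{3/2}Z\|_F\le\sqrt{t\tr(\zeta^\dagger G\zeta)\tr G^2}.
\end{equation}
Let $\Phi$ be the expectation in the lemma. It is finite because $G\preceq tX_0^{-1}$. Sum over the outcomes with $n+t\le d/2$, and use \eqref{eq:lowdiv}, \eqref{eq:updiv} and Cauchy--Schwarz:
\begin{equation}\label{eq:Phi}
\frac d2\,\Phi\le\sqrt\Phi\,\Big(t\sqrt{2m\,\E B(I,I)}+\sqrt{t\,\E\tr(\zeta^\dagger G\zeta)}\Big).
\end{equation}
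The two expectations on the right have nonnegative integrands, and we have extended them to all outcomes.

\emph{Step 4 (completeness of the POVM).} Both expectations are linear in the POVM, so they do not depend on it. First,
\[
\E[B(I,I)\mid Z]=\frac{\partial_s^2\det(I+X+sI)^t\big|_{s=0}}{\det(I+X)^t}\le\big(t\tr(I+X)^{-1}\big)^2\le t^2m^2 .
\]
Second, $\zeta$ is a function of $Z$ alone, so \eqref{eq:meanG} gives $\E\tr(\zeta^\dagger G\zeta)\le t\,\E\|\zeta\|_F^2$. Also $\|(I+X)^{-1}Z\|_F^2\le\tr(X(I+X)^{-2})\le m/4$. Inserting these bounds in \eqref{eq:Phi} gives
\[
\frac d2\sqrt\Phi\le\sqrt2\,t^2m^{3/2}+t\Big(\sqrt{J(\pi)}+\frac{t\sqrt m}2\Big)\le t\big(2tm^{3/2}+\sqrt{J(\pi)}\big).
\]
Square, and use $(2a+b)^2\le5(a^2+b^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:empty}}

\begin{lemma}[A prior for one band]\label{lem:prior}
For $1\le d\le m$ and $\mu>0$ there is a regular density $\pi$ on $\C^{m\times d}$, supported on $\{\|Z\|_\op^2\le\mu\}$, with $J(\pi)\le400m^3/\mu$.
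\end{lemma}

\begin{proof}
Let $g\propto e^{-\|Z\|_F^2}$ be the standard complex Gaussian density. Under $g$ we have $\E\|Z\|_\op\le3\sqrt m$ and $\E\|Z\|_F^2\le m^2$. The cutoff $\chi=\min\{1,(7-\|Z\|_\op/\sqrt m)_+\}$ is $1$-Lipschitz, and $\int\chi^2g\ge\frac12$ by Markov's inequality. The density proportional to $\chi^2g$ is regular, is supported on $\|Z\|_\op^2\le49m$, and has
\[
J\le2\int(1+\|Z\|_F)^2g\le8m^2 .
\]
Multiplying $Z$ by $(\mu/(49m))^{1/2}$ multiplies $J$ by $49m/\mu$.
\end{proof}

Put $\nu=L^{\gamma_R}$, and suppose for a contradiction that $N\le10^{-6}km^2\nu$. Below, $m_0$ is taken large enough for finitely many inequalities in $m$ alone.

\emph{The bands.} For $1\le r\le R+1$ let
\[
d_r:=\lfloor2^{r-R-3}m\rfloor,\qquad\mu_r:=\frac{4^{r-R-1}}{16k^2}\,\nu^{2^{1-r}-1}.
\]
Then $\sum_rd_r\le m/2$ and $d_r\ge2^{r-R-4}m$; in particular $d_1\ge m^{2/3}/8$. The end scales are $\mu_1=4^{-R}/(16k^2)$ and $\mu_{R+1}=1/(16k^2L)=10^8\tau/(16m)$. For $r\le R$,
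\begin{equation}\label{eq:sched}
\frac{\mu_{r+1}}{\mu_r}=4\nu^{-2^{-r}}\le4L^{-1/(2^R-1)}\le\frac12,\qquad\frac{\mu_r}{\mu_{r+1}^2}=4^{R-r+1}k^2\nu .
\end{equation}
Draw $Z_r\in\C^{m\times d_r}$ independently from the densities $\pi_r$ of Lemma~\ref{lem:prior} at the scales $\mu_r$. Put $W=\sum_rZ_rZ_r^\dagger$ and $X=xI+W$. Then $\operatorname{rank}W\le m/2$ and $W\preceq2\mu_1I\preceq\frac12I$. So the protocol succeeds with probability at least $2/3$ under this prior.

\emph{Outcomes with many particles.} We have $k\tr X\le k+k\mu_1m/2\le k+d_1/8$. On a block of $t\le k$ copies,
\[
\E[2^n\mid X]=\Big(\frac{\det(I+2X)}{\det(I+X)}\Big)^t\le e^{k\tr X}.
\]
For $m\ge m_0$ we have $k\le\sqrt m\le d_1/100$. So for every $r$,
\[
\Prob(n+t>d_r/2\mid X)\le\Prob(n>d_1/4\mid X)\le2^{-d_1/4}e^{k+d_1/8}\le e^{-d_1/30}.
\]
By Lemma~\ref{lem:pauli}, $\tr G^2\le mt^2/x^2$ always. Hence, for $m\ge m_0$ and every POVM,
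\begin{equation}\label{eq:tail}
\E\big[\tr G^2\,\mathbf 1_{\{n+t>d_r/2\}}\mid X\big]\le t\,m^{3/2}\exp\big(2m^{1/3}-m^{2/3}/240\big)\le t .
\end{equation}

\emph{The posterior of one band.} Let $\Sigma_r$ be the sum of the scores $G-t(I+X)^{-1}$ over the blocks of the first $r$ rounds. It is the gradient in $X$ of the log-likelihood of those rounds. Put $\cI_r=\E\|\Sigma_r\|_F^2$ and $\cI_0=0$. Given $X$, the seed and the earlier rounds, the scores of round $r$ are independent and centred. Therefore
\begin{equation}\label{eq:chain}
\E[\Sigma_r\mid Z_1,\dots,Z_{R+1}]=0,\qquad\cI_r\le\cI_{r-1}+\E\sum_{\text{blocks of round }r}\tr G^2 .
\end{equation}

Let $\mathcal H_r$ consist of the seed, the outcomes of the first $r-1$ rounds, and all $Z_s$ with $s\ne r$. Given $\mathcal H_r$, the density $\pi_r'$ of $Z_r$ is proportional to $\pi_r$ times a smooth positive likelihood, so it is regular. Its logarithmic derivative in $\bar Z_r$ is that of $\pi_r$ plus $\Sigma_{r-1}Z_r$. The cross term between these two has mean zero by \eqref{eq:chain}. Hence
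\begin{equation}\label{eq:post}
\E J(\pi_r')=J(\pi_r)+\E\|\Sigma_{r-1}Z_r\|_F^2\le\frac{400m^3}{\mu_r}+\mu_r\cI_{r-1}.
\end{equation}

\emph{Induction over the rounds.} We claim that for $1\le r\le R+1$,
\begin{equation}\label{eq:ind}
\cI_{r-1}\le\frac{m^3}{\mu_r^2},\qquad\text{and hence, by \eqref{eq:post},}\qquad\E J(\pi_r')\le\frac{401m^3}{\mu_r}.
\end{equation}
This is clear for $r=1$. Assume it for some $r\le R$. The blocks and POVMs of round $r$ are determined by $\mathcal H_r$, and their sizes satisfy $\sum t\le N$ and $\sum t^2\le kN$. Apply Lemma~\ref{lem:hardy} to each block, conditionally on $\mathcal H_r$, with $Z=Z_r$, $\pi=\pi_r'$ and $X_0=X-Z_rZ_r^\dagger$. Using \eqref{eq:tail}, \eqref{eq:chain} and $k^2\le1/\mu_r$, we get
\[
\cI_r-\cI_{r-1}\le\frac{20kN}{d_r^2}\cdot\frac{402m^3}{\mu_r}+N\le3\cdot10^6\,\frac{4^{R-r}kNm}{\mu_r}=\frac34\cdot\frac{10^6Nm}{k\nu\,\mu_{r+1}^2}\le\frac34\cdot\frac{m^3}{\mu_{r+1}^2}.
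\]
The equality is the second part of \eqref{eq:sched}. By its first part, $\cI_{r-1}\le\frac14m^3/\mu_{r+1}^2$. This proves \eqref{eq:ind} for $r+1$.

\emph{The last band is not found.} The output $Q$ is determined by $\mathcal H_{R+1}$. The matrix $QZ_{R+1}$ is the orthogonal projection of $Z_{R+1}$ onto a subspace of complex dimension $D=\lceil m/2\rceil\lfloor m/4\rfloor\ge1+m^2/10$. Apply (I4) to $\psi=(\pi'_{R+1})^{1/2}$ in these variables and integrate over the others. By \eqref{eq:ind},
\[
\E\|QZ_{R+1}\|_F^{-2}\le\frac{\E J(\pi_{R+1}')}{(D-1)^2}\le\frac{40\,100}{m\mu_{R+1}}<\frac1{100\tau}.
\]
Since $\tr(QW)\ge\|QZ_{R+1}\|_F^2$, Markov's inequality gives $\Prob(\tr(QW)\le20\tau)\le\frac15$. This contradicts the success probability $2/3$. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Throughout this appendix, $\tau=\eps$ for the trace distance and $\tau=\eps^2$ for the purified distance.

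\subsection{The upper bounds}

Let $R_*$ be the least positive integer with $2^{R_*}-1\ge\log_2(m/\tau)$. If $R>R_*$ we use only $R_*$ rounds, which increases $(m/\tau)^{\gamma_R}$ by a factor at most $2$. So assume $R\le R_*$, and put
\[
\nu:=(m/\tau)^{\gamma_R}\ge R,\qquad\mu_r:=2^{R+1-r}\nu^{2^{1-r}-1}\quad(1\le r\le R+1).
\]
These scales decrease, and $\mu_1\ge1$, $\mu_{R+1}=\tau/m$ and $\mu_r/\mu_{r+1}^2=2^{1+r-R}\nu$. In particular $\mu_R=2\nu\tau^2/m^2$.

The laboratory frame is $\mu_1$-good. In round $r<R$ take
\[
\ell_r=\big\lceil200(9m+3+R-r)\,2^{1+r-R}\nu\big\rceil
\]
sweeps. Apply Lemma~\ref{lem:round}(i) in each round, conditionally on the past. The frame of round $R$ is then $\mu_R$-good except with probability at most $\sum_{j\ge1}2e^{-3-j}<\frac16$. These rounds use at most
\[
5m\Big(R+200\nu\sum_{j\ge1}(12m+j)2^{1-j}\Big)\le28\,005\,m^2\nu
\]
copies.

\emph{Trace distance.} Take $\delta=1/(2m)$, so that Lemma~\ref{lem:cont} gives $T\le9\Delta_\delta$. In the last round take $\ell_R=\lceil23\,328\max\{m^2/\eps^2,4m\nu\}\rceil$ sweeps. If the frame is $\mu_R$-good, Lemma~\ref{lem:round}(ii) and Markov's inequality give
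\[
\Prob(T>\eps)\le\frac{81\cdot48\,m^2\max\{1,2m\mu_R\}}{\ell_R\,\eps^2}\le\frac16 .
\]
The total failure probability is below $\frac13$, and the total number of copies is at most $1.2\cdot10^5m^3/\eps^2+5\cdot10^5m^2\nu$. With the factor $2$ above, this is the upper bound of Theorem~\ref{thm:main}.

\emph{Purified distance.} Take $\delta=\eps^2/(36m)$, so that $P\le3\Delta_\delta+\eps/2$. Here $\mu_R/\delta=72\nu\eps^2/m\ge1$, and Lemma~\ref{lem:round}(ii) gives $\E\Delta_\delta^2=O(m\nu\eps^2/\ell_R)$. So $\ell_R=O(m\nu)$ sweeps make $\Delta_\delta\le\eps/6$ with probability at least $\frac56$. The total is $O(m^2\nu)$ copies, as stated in Theorem~\ref{thm:fid}.

\subsection{The lower bounds}

\emph{A learner finds the empty modes.} Let $m\ge2$, $q=\lceil m/2\rceil$ and $\eps\le1/3600$. Take $x=1/m$ for the trace distance and $x=\eps^2/m$ for the purified distance. Let $X=xI+W$ with $W$ as in Proposition~\ref{prop:empty}, so that $X\preceq I$.

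For a projector $Q$ of rank $q$, let $v(Q)=\Tr(\rho_X\Lambda(I-Q))$ be the probability that all modes in the range of $Q$ are empty. It equals $\det(I+(I-Q)X)/\det(I+X)$, which is the determinant of the compression of $(I+X)^{-1}$ to that range. Now
\[
(I+X)^{-1}=\frac{I-W(I+X)^{-1}}{1+x}\preceq\frac{I-W/2}{1+x}.
\]
Therefore
\begin{equation}\label{eq:vac}
v(Q)\le v_*\,e^{-\tr(QW)/2},\qquad v_*:=(1+x)^{-q}.
\end{equation}
The kernel of $W$ has dimension at least $q$, and any $Q_*$ with range inside it has $v(Q_*)=v_*$.

Given the output $\hat\rho$ of a learner, let $Q$ maximise $\hat v(Q)=\Tr(\hat\rho\,\Lambda(I-Q))$ among the projectors of rank $q$, with ties broken measurably.
\begin{itemize}
\item If $T(\hat\rho,\rho_X)\le\eps$, then $|v-\hat v|\le\eps$ for every projector. So $v(Q)\ge v_*-2\eps\ge v_*(1-6\eps)$, because $v_*\ge1/e$.
\item If $P(\hat\rho,\rho_X)\le\eps$, then $|\sqrt{1-v}-\sqrt{1-\hat v}|\le\eps$ for every projector. Indeed, two coins with biases $\sin^2\theta$ and $\sin^2\theta'$, where $\theta,\theta'\in[0,\pi/2]$, have purified distance $\sin|\theta-\theta'|\ge|\sin\theta-\sin\theta'|$. Since $1-v_*\le\eps^2$, we get $1-v(Q)\le9\eps^2$.
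\end{itemize}
In both cases $v(Q)\ge v_*(1-9\tau)$, and \eqref{eq:vac} gives $\tr(QW)\le-2\ln(1-9\tau)\le20\tau$.

Put $L_0=m/(k^2\tau)=10^8L$. Whenever the hypotheses of Proposition~\ref{prop:empty} on the parameters hold, every learner thus satisfies
\begin{equation}\label{eq:target}
N\ge c\,km^2L_0^{\gamma_R}=c\,\frac{m^3}{k\tau}\,L_0^{1/(2^R-1)}
\end{equation}
with an absolute $c>0$. It remains to show that otherwise \eqref{eq:target} follows from (I1), with a smaller absolute $c$. This is so if $L<8^{2^R-1}$, because then $L_0^{1/(2^R-1)}\le8\cdot10^8$, while $\tau\ge\eps^2$ and $T\le P$. So assume $L\ge8^{2^R-1}$.

\emph{Trace distance.} Here (I1) implies \eqref{eq:target} as soon as $\eps L_0^{1/(2^R-1)}$ is bounded by an absolute constant. If $m<m_0$ or $k>\sqrt m$, then $L_0\le m_0/\eps$, and this quantity is at most $m_0$. If $R\ge2$ and $\eps\le m^{-1/2}$, it is at most $\eps(m/\eps)^{1/3}\le1$.

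In the remaining case $m\ge m_0$, $k\le\sqrt m$, and either $R=1$ or $8^{2^R-1}\le L\le m^{3/2}$. Then $2^R\le m^{1/3}$, provided $m_0$ is large enough, and Proposition~\ref{prop:empty} applies. This proves Theorem~\ref{thm:blocks}; its second inequality holds because $\gamma_R\le2$. Its case $k=1$, averaged with (I1), is the lower bound of Theorem~\ref{thm:main}.

\emph{Purified distance.} Here $k=1$ and $L_0=1/x\le me^{2m^{1/4}}$. If $m<m_0$, then $L_0$ is bounded by an absolute constant and (I1) suffices. If $m\ge m_0$, then $8^{2^R-1}\le L_0$ gives $2^R\le m^{1/3}$, and also $x\ge e^{-m^{1/3}}$, provided $m_0$ is large enough. So Proposition~\ref{prop:empty} applies, which proves the lower bound of Theorem~\ref{thm:fid}. \qed

\end{document}
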